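# Multi-Task Pretraining of Two-Layer ReLU Networks with Nearly Linear Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Collins, Hassani, Soltanolkotabi, Mokhtari and Shakkottai proved that multi-task pretraining of a two-layer ReLU network recovers a shared $r$-dimensional subspace of $\mathbb R^d$ when the labels depend on the signs of $r$ hidden coordinates. Their theorem uses about $4^rd$ tasks and $4^rd^2$ samples, and their transfer guarantee uses $\exp(\tilde O(r^5))$ neurons and downstream samples. We study the same model, repeating their alternating gradient step under a norm constraint. For $d\ge 2^r$, we show that $\tilde O(2^{3r/2}d)$ samples suffice. With centered activations, $\tilde O(2^r)$ tasks and $\tilde O(2^rd)$ samples suffice, and we prove a statistical query lower bound of the same order. The network also learns more than the subspace: a constant fraction of the neurons, tending to one as $r$ grows, converge to the centroid directions of the sign cells in which they start. A linear head on the pretrained layer then learns every downstream task with $\tilde O(2^r)$ neurons and samples, which is optimal up to logarithmic factors.

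## 1 Introduction

A network pretrained on many tasks can often be adapted to a new one by refitting only its last layer. For linear models, the cost of learning such a representation by gradient methods is well understood [6, 7, 8]. Much less is known for nonlinear networks.

To our knowledge, the best guarantee for gradient-based multi-task training of a ReLU network is still that of Collins et al. [1]. In their model, $r$ hidden orthogonal hyperplanes divide $\mathbb R^d$ into $K=2^r$ cells, and each task labels the cells. They analyze one gradient step on the task-specific heads, followed by one step on the shared layer. The resulting sample bound is quadratic in $d$, and the error bound does not vanish with infinite data. Their transfer theorem needs an extra random layer and $d\ge\exp(\tilde\Omega(r^5))$.

We remove these limitations by following the dynamics over many rounds, including the regime in which the neurons are aligned with the hidden subspace and the update is nonlinear. Our contributions are as follows.

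- **Representation learning with nearly linear sample size.** With $T$ tasks and batches of size $n$, the error is $\tilde O\big(\sqrt{Kd(1+K/n)/(Tn)}\big)$, for every $d>r$ (Theorem 3.2).
- **Recovery of the cells.** Individual neurons converge to the normalized cell centroids (Proposition 3.1).
- **Transfer with a linear head.** Width $O(K\log K)$ and $N$ downstream samples give loss $\tilde O(K/N)$, simultaneously for all tasks (Theorem 3.3).
- **Negative results.** Statistical query algorithms need sample parameter $\tilde\Omega(Kd)$. For small $n$, low-degree tests need $Tn^2=\tilde\Omega(K^2d)$ (Theorems 3.6 and 3.7).

The table compares the requirements for a small constant error when $d\ge K$, omitting logarithmic factors.

| | Collins et al. [1] | This paper, plain ReLU | This paper, centered ReLU |
|---|---|---|---|
| Tasks for subspace recovery | $K^2d$ | $Kd$ | $K$ |
| Samples for subspace recovery | $K^2d^2$ | $K^{3/2}d$ | $Kd$ |
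| Pretraining samples for transfer | $d^3e^{\tilde O(r^5)}$ | $K^{3/2}d$ | $Kd$ |
| Downstream width and samples | $e^{\tilde O(r^5)}$ | $K$ | $K$ |
| Hidden layers used downstream | 2 | 1 | 1 |

**Notations.** Let $\mathcal H^r=\{-1,1\}^r$ and $z_J=\prod_{k\in J}z_k$. Inner products and norms of functions on $\mathcal H^r$ refer to the uniform measure. The letters $c,C$ denote positive absolute constants that may change between lines. The symbols $\tilde O,\tilde\Omega$ hide polylogarithmic factors in $K$, $d$, the width, the sample sizes, and the inverse accuracy and failure probability. In our bounds these include powers of $r=\log_2K$, which the theorems state explicitly.

### 1.1 Related Work

**Single-task feature learning.** Damian, Lee and Soltanolkotabi [2] recover a hidden subspace with one gradient step and about $d^2$ samples. Zhang, Wang, Fu and Lee [3] reduce this to $d^{1+o(1)}$ by showing that several steps act as a power iteration. They take $r$ fixed, use a smooth activation, and stop before the neurons collapse onto dominant directions. The same amplification drives our early rounds, but we prove that no collapse follows. The decoupling of neurons at small output scale goes back to Maennel, Bousquet and Gelly [4]. Abedsoltan et al. [5] prove neuron specialization for population gradient flow in a different, clustered model.

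**Multi-task feature learning.** Besides [1] and the linear theory, several works study spectral estimators built from the task moments $\mathbb E[yx]$. Gulluk et al. [9] allow general nonlinear links. For linear and single-index tasks, Niu et al. [10] and Cai, Chakraborty and Kpotufe [11] establish the rate $\sqrt{d/(\lambda nT)}+\sqrt{d/(\lambda^2n^2T)}$, where $\lambda$ is the least nonzero eigenvalue of the task covariance. Our subspace rate has this form with $\lambda\asymp1/K$. What is new is that a trained ReLU network attains it while also finding the cells. In the present model, the expected second-moment matrix of the task moments is a multiple of the projector onto the hidden subspace, so it does not determine the cells.

**Separation by random layers.** The transfer theorem of [1] relies on separation by two random layers [12]. One sufficiently wide random layer also separates [13]. We need neither result, because the trained neurons already detect individual cells.

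## 2 Formulation

### 2.1 Pretraining tasks and data generating model

We use the model of [1]. Let $1\le r<d$, and let $M\in\mathbb R^{r\times d}$ have orthonormal rows $m_1,\dots,m_r$. Link functions $g_1,\dots,g_T:\mathcal H^r\to\{-1,1\}$ are drawn independently from a distribution $\mathcal T$. An example from task $i$ is
$$x\sim\mathcal N(0,I_d),\qquad y=g_i(\operatorname{sign}(Mx)).$$

**Assumption 2.1.** For all $z\ne z'$, we have $\mathbb P_{g\sim\mathcal T}[g(z)=g(z')]=1/2$.

Examples are uniformly random functions, uniformly random parities $z_J$, and parities $\pm z_J$ with an independent uniform sign. The *cell* of $z$ is $\{x:\operatorname{sign}(Mx)=z\}$. Its Gaussian centroid has direction
$$w_z^*=M^\top z/\sqrt r.$$

### 2.2 Learning model and loss

Let $\sigma(t)=\max(t,0)$ and fix $\kappa\in\{0,1\}$. The network is
$$\hat y(x)=\sum_{j=1}^ma_j\phi_{w_j}(x),\qquad \phi_w(x)=\sigma(w^\top x)-\kappa\frac{\|w\|}{\sqrt{2\pi}}.$$
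For $\kappa=0$ this is the network pretrained in [1]. For $\kappa=1$ each activation has its mean subtracted, as in [14]. Let $W$ have rows $w_j$. Write $\hat{\mathcal L}(W,a;\mathcal D)$ for the average of the hinge loss $\ell(\hat y,y)=\max(1-y\hat y,0)$ over a batch $\mathcal D$.

### 2.3 Algorithm

**Representation learning phase.** Draw $w_1^0,\dots,w_m^0$ independently and uniformly from the unit sphere. In round $t=0,\dots,L-1$, each of the same $T$ tasks supplies two fresh batches $\mathcal D_i,\mathcal D_i'$ of size $n$, and we set
$$a_i^t=-\eta_a\nabla_a\hat{\mathcal L}(W^t,0;\mathcal D_i),$$
$$w_j^{t+1}=\operatorname{Proj}\Big((1-\eta\lambda_w)w_j^t-\frac\eta T\sum_{i=1}^T\nabla_{w_j}\hat{\mathcal L}(W^t,a_i^t;\mathcal D_i')\Big).$$
Here $\operatorname{Proj}$ is projection onto the unit ball. Apart from this projection, each round is the update of [1]. The total sample size is $2LTn$. For a failure probability $\delta\in(0,1/2)$ and a small absolute constant $c_0$, we choose
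$$0<\eta_a\le\frac{c_0}{m(d+\log(2LTn/\delta))},\qquad \eta\eta_a=\frac{3\pi K}2,\qquad \eta\lambda_w=1-\frac{3\kappa}4.\tag{1}$$

**Downstream evaluation phase.** As in [1], a downstream input is $x=M^\top z+M_\perp^\top z'$ and its label is $g(z)$. Here $(z,z')$ is uniform on $\mathcal H^r\times\mathcal H^{d-r}$, and the rows of $M_\perp$ complete those of $M$ to an orthonormal basis. We give all neurons the same bias and use the features
$$\Phi(x)=\sigma\Big(W^Lx-\frac{r-1}{\sqrt r}\mathbf 1\Big).$$
Let $\hat a$ be any minimizer of the empirical hinge loss of $a^\top\Phi$ on $N$ samples. The predictor is $\hat a^\top\Phi$ clipped to $[-1,1]$. Its population hinge loss, denoted $\mathcal L^{\rm eval}(g)$, also bounds its classification error.

## 3 Theoretical Results

**Feature learning guarantees.** Put $\iota=\log(2KdmL/\delta)$ and
$$\epsilon=\sqrt{\frac{Kd\,\iota}{Tn}\Big(1+\frac Kn\Big)},\qquad \mu=\epsilon+\sqrt{\frac{Kd^{1-\kappa}\iota}T}.$$
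Our positive results hold under Assumption 2.1, the choices (1), and the conditions
$$L\ge L_0:=\lceil C_0(\log d+r\log 2r)\rceil,\qquad \mu\le\frac{c_0}{r^{5/2}L_0},\tag{2}$$
where $C_0$ is a large absolute constant.

**Proposition 3.1.** There is a subset $\mathcal G$ of the unit sphere, invariant under sign changes of the coordinates of $Mw$, with the following properties. Its measure is at least an absolute constant $p_0>0$, and tends to $1$ as $r\to\infty$, uniformly in $d$. With probability at least $1-\delta$:

1. Every neuron satisfies $\|M_\perp w_j^L\|\le C\epsilon+0.8^L$.
2. Every neuron with $w_j^0\in\mathcal G$ satisfies, for $z=\operatorname{sign}(Mw_j^0)$,
$$\|w_j^L-w_z^*\|\le\min\Big\{\frac1{4r},\ Cr^{3/2}\mu+Ce^{-c(L-L_0)/r}\Big\}.$$

Let $\Pi_\parallel(W)=WM^\top M$ and $\Pi_\perp(W)=W-\Pi_\parallel(W)$, and let $\sigma_k(\cdot)$ denote the $k$-th singular value. Our main theorem bounds the error measure used in [1].

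**Theorem 3.2 (Representation Learning).** If $m\ge C(r+\log(1/\delta))$, then with probability at least $1-2\delta$,
$$\frac{\sigma_1(\Pi_\perp(W^L))}{\sigma_r(\Pi_\parallel(W^L))}\le C\sqrt r\,(\epsilon+0.8^L).$$

Thus any error $\alpha\in(0,1)$ is reached in $O(r\log 2r+\log(d/\alpha))$ rounds once
$$T=\tilde\Omega(Kd^{1-\kappa}),\qquad Tn=\tilde\Omega\big(Kd(1+K/n)/\alpha^2\big).$$
The corresponding theorem of [1] requires $T=\tilde\Omega(K^2d/\alpha^2)$, $Tn=\tilde\Omega(K^2d^2/\alpha^2)$, $d=\tilde\Omega(r^4)$, and $\alpha\gtrsim r^{3.5}d^{-1.5}$.

**Downstream performance.** Part 2 of Proposition 3.1 makes a second hidden layer unnecessary.

**Theorem 3.3 (End-to-End Guarantee).** Suppose that $m\ge CK\log(K/\delta)$ and $\epsilon+0.8^L\le c/\sqrt{r\log(KN/\delta)}$. With probability at least $1-4\delta$, simultaneously for all $g:\mathcal H^r\to\{-1,1\}$,
$$\mathcal L^{\rm eval}(g)\le\frac{Cm\log(2N)}N.$$

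**Remark 3.4 (Optimality of the downstream bounds).** With $N\le K/2$, at least half of the cells are unseen, so a uniformly random $g$ has expected error at least $1/4$. For the width, suppose that some $m$ features admit a linear head with error at most $1/20$ for every $g$. Averaging over $z'$ gives $K$ inputs on which half of all labelings are within Hamming distance $K/10$ of a linear sign pattern. Sauer's lemma then forces $m=\Omega(K)$. So the exponent $\tilde O(r^5)$ in [1] can be lowered to $(1+o(1))r\log2$ and no further. Whether it could be reduced was left open there.

**Remark 3.5 (Role of centering).** When $\kappa=0$, the fluctuation caused by using finitely many tasks multiplies the mean activation, which has order $\|w\|$. The initial signal has order only $\|w\|\sqrt{r/d}$. This is the sole source of the factor $d^{1-\kappa}$ in our proof.

### 3.1 Negative Results

For $d\ge2r$, every method needs $\Omega(rd)$ labels by Fano's inequality, since each label is one bit and there are $e^{\Omega(rd)}$ separated subspaces. The next two results address the dependence on $K$ for restricted classes of algorithms. In both, $M$ is Haar distributed and the tasks are signed parities $\pm z_J$. Fix an even $D\ge2$, put $\Lambda=r(r^2+D)$, and assume $\Lambda\log(Kd)\le cd$.

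**Total sample size.** The oracle $\mathrm{VSTAT}(S)$ of [15] models access to $S$ samples. Given a $[0,1]$-valued query with mean $p$, it may return any value within $\max\{1/S,\sqrt{p(1-p)/S}\}$ of $p$. We apply it to the law of $(i,x,y)$, with $i$ uniform on $[T]$.

**Theorem 3.6.** Suppose that no set $J$ occurs in more than $2T/K$ tasks, and that $S\le cKd/\Lambda$. There is a rule for answering queries that does not depend on $M$ and has the following property. For any algorithm making at most $e^D/10$ queries, all its answers are valid for $\mathrm{VSTAT}(S)$ with probability at least $0.9$.

The condition on the tasks holds with high probability for $T\ge CK\log K$ uniformly random signed parities. Hence polynomially many queries cannot recover the subspace unless $S=\tilde\Omega(Kd)$, even if the link functions are known.

**Few samples per task.** Let $P$ be the law of $n$ examples from each of $T$ uniformly random signed parity tasks. Let $Q$ be obtained from $P$ by replacing all inputs with independent Gaussians.

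**Theorem 3.7.** Suppose that $\alpha:=C\Lambda(1+T/K^2)n^2/d\le1/2$. Let $f$ be a polynomial of degree at most $D$ in the labels, whose coefficients are arbitrary square-integrable functions of the inputs. Then
$$|\mathbb E_Pf-\mathbb E_Qf|\le\sqrt{2\alpha\operatorname{Var}_Qf}.$$

For $n\ll\sqrt{d/\Lambda}$, such statistics therefore need $Tn^2\gtrsim K^2d/\Lambda$ to detect that the labels depend on the inputs. This corresponds to the term $K/n$ in $\epsilon$.

## 4 Proof Sketch

For a neuron $w$, write $u=Mw$, $v=w-M^\top u$ and $s=\|v\|$. Define
$$h_w(z)=\mathbb E[\sigma(w^\top x)\mid\operatorname{sign}(Mx)=z],\qquad F(w)=\tfrac12\|h_w\|^2,\qquad \Psi=\tfrac{3\pi}2\nabla F.$$

**Step 1: Reduce to a population map.** Before projection, a round approximately maps $w$ to $\Psi(w)$. The function $-F$ is a rescaling of the pseudo-contrastive loss identified in [1]. Using finitely many tasks only rescales $v$ and creates no new component outside the subspace. This is why the number of tasks depends only logarithmically on the target subspace error.

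**Step 2: Contract toward the subspace.** We derive the exact formula
$$\Psi(w)=\tfrac34\big(\beta w+M^\top\operatorname{diag}(1+\gamma_1,\dots,1+\gamma_r)u\big),\tag{3}$$
with $\beta,\gamma_k\in[0,1]$ depending on $w$. The map multiplies $s$ by at most $3/4$ and $\|u\|$ by at least $3/2$. This factor-two gap was found in [1] as an approximation at initialization. A sign property of the half-normal characteristic function shows that it holds everywhere.

**Step 3: Balance the hidden coordinates.** On a suitable region, a smaller $|u_k|$ receives a larger multiplier $\gamma_k$. The coordinates keep their signs and become equal in magnitude, so $w$ approaches $w^*_{\operatorname{sign}(u)}$. Independent initial signs then make the neurons span the subspace.

## 5 Conclusion

Repeated alternating updates learn the shared subspace with nearly linear sample complexity, and they produce neurons that detect individual cells. Our lower bounds on the dependence on $K$ in pretraining cover statistical queries and low-degree tests, not all efficient algorithms. We have not optimized the powers of $r$ in (2), and we do not claim that the rate $\alpha^{-2}$ is optimal for noiseless labels. We also leave open whether $\tilde O(K)$ tasks suffice without centering.

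## A Proofs of Proposition 3.1 and Theorem 3.2

We keep the notation of Section 4 and assume $s>0$ unless stated otherwise. Write
$$X=w^\top x=s\xi_0+\sum_{k=1}^ru_k\xi_k,\qquad X_{-k}=X-u_k\xi_k,$$
where $\xi_0=v^\top x/s$ and $\xi_k=m_k^\top x$. Given $z=\operatorname{sign}(Mx)$, these variables are independent, and $\xi_k=z_k|\xi_k|$ for $k\ge1$. Let $p(z)$ be the conditional density of $X$ at zero. Put $h=h_w$ and
$$\bar h=h-\kappa\,\mathbb Eh=\mathbb E[\phi_w(x)\mid z].$$

### A.1 General lemmas

Let $\xi$ be standard normal. Let $\zeta$ be independent of everything else, with density $\sqrt{\pi/8}\,\mathbb P(|\xi|>|t|)$. Define
$$A(t)=e^{-t^2/2},\qquad \psi(t)=\int_0^1e^{-t^2(1-y^2)/2}\,dy,\qquad B(t)=\sqrt{2/\pi}\;t\,\psi(t).$$
All three are positive for $t>0$, and $\psi'(t)<0$ there.

**Lemma A.1.** We have $\mathbb Ee^{it|\xi|}=A(t)+iB(t)$ and $\mathbb Ee^{it\zeta}=\psi(t)$. For $t>0$ and an absolute $c_1\in(0,1]$,
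$$B+t|B'|\le C\min(t,1/t),\qquad t|A'|+t|\psi'|\le C,\qquad A^2+B^2\le\frac1{1+c_1t^2}.$$

*Proof.* Integration by parts gives
$$\mathbb E[|\xi|f(|\xi|)]=\sqrt{2/\pi}\,f(0)+\mathbb Ef'(|\xi|).\tag{4}$$
Hence $\mathbb E\sin(t|\xi|)$ solves $B'=\sqrt{2/\pi}-tB$ with $B(0)=0$, and the stated $B$ is the solution. Also,
$$\mathbb Ee^{it\zeta}=\sqrt{\pi/8}\;\mathbb E\int_{-|\xi|}^{|\xi|}e^{ity}\,dy=\psi(t).$$
The first bound follows from the differential equation and the expansion $B(t)=\sqrt{2/\pi}\,t^{-1}+O(t^{-3})$ of Dawson's integral. The second follows from the boundedness of $ye^{-y}$ on $y\ge0$. For the third, $A^2+B^2$ equals $1-(1-2/\pi)t^2+O(t^4)$ near zero, is less than $1$ for $t>0$, and is $O(t^{-2})$ at infinity. ∎

**Lemma A.2.** We have
$$\nabla_wh(z)=p(z)w+\sqrt{2/\pi}\sum_kz_k\,\mathbb P(X_{-k}>0\mid z)\,m_k.\tag{5}$$
Moreover, $0\le p\le C/\|w\|$, and $\|\theta^\top\nabla_w\bar h\|\le1$ for every unit vector $\theta$. Finally, $\|\bar h\|\le\|w\|$, and $\|\bar h\|\le\|u\|$ if $\kappa=1$.

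*Proof.* We have $\nabla_wh=\mathbb E[\mathbf 1\{X>0\}x\mid z]$. Gaussian integration by parts shows that its component orthogonal to the rows of $M$ is $p(z)v$. For the component along $m_k$, integrate out $\xi_0$ and apply (4) to $|\xi_k|$. This gives (5).

Given $z$, the variable $X$ is log-concave with variance at least $(1-2/\pi)\|w\|^2$. A log-concave density on $\mathbb R$ with variance one is bounded by one [16, Lemma 5.5], which bounds $p$. The next two bounds follow from conditional Jensen, since centering does not increase the norm. For the last, use $|\sigma(X)-\sigma(s\xi_0)|\le|\sum_ku_k\xi_k|$ and the independence of $\xi_0$ and $z$. ∎

### A.2 Finite-task and finite-sample concentration

**Lemma A.3.** With probability at least $1-\delta$, the following holds for every iterate $w=w_j^t$ with $t<L$. If $\tilde w$ is the next iterate before projection, then
$$\|M_\perp(\tilde w-\Psi(w))\|\le C\mu s+C\epsilon\|w\|,$$
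$$\|M(\tilde w-\Psi(w))\|_\infty\le C\mu\big(\|u\|+\|w\|/\sqrt d\big).$$

*Proof.* **The hinge is linear.** With probability $1-\delta/3$, all inputs have $\|x\|^2\le C(d+\log(2LTn/\delta))$. Since $|\phi_w(x)|\le\|x\|+1$ on the unit ball, (1) makes every prediction smaller than $1$ in absolute value. On this event the algorithm agrees with the process defined by
$$\tilde w=\frac{3\kappa}4w+\frac{3\pi K}{2T}\sum_i\hat a_i\hat b_i,\qquad \hat a_i=\frac1n\sum_{\mathcal D_i}y\phi_w(x),\qquad \hat b_i=\frac1n\sum_{\mathcal D_i'}y\nabla_w\phi_w(x).$$
We analyze this process without conditioning on the event.

Almost surely each iterate is zero or has $s>0$. Indeed, given the past and the batches $\mathcal D_i$, the vector $\tilde w$ is one of finitely many fixed linear combinations of $w$ and fresh Gaussian inputs. A zero iterate stays zero and satisfies the lemma trivially.

**Finite tasks.** The conditional means of $\hat a_i$ and $\hat b_i$ are $a_i=\langle g_i,\bar h\rangle$ and $b_i=\langle g_i,\nabla_w\bar h\rangle$. Let $G=T^{-1}\sum_ig_ig_i^\top\in\mathbb R^{K\times K}$. Assumption 2.1 gives $\mathbb Eg_ig_i^\top=I$. Also $\|g_ig_i^\top\|=K$ and $\mathbb E(g_ig_i^\top)^2=KI$. By matrix Bernstein [17, Theorem 5.4.1] and (2), with probability $1-\delta/3$,
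$$\rho:=\|G-I\|\le C\sqrt{K\iota/T}\le C\mu\,d^{-(1-\kappa)/2}\le1.$$
Fix such tasks. We have $\frac KT\sum_ia_ib_i=\langle\bar h,G\nabla_w\bar h\rangle$ and $\langle\bar h,\nabla_w\bar h\rangle=\nabla F-\kappa w/(2\pi)$. So the conditional mean of $\tilde w$ is
$$\Psi(w)+\tfrac{3\pi}2\langle\bar h,(G-I)\nabla_w\bar h\rangle.$$
By Lemma A.2, the orthogonal component of the last term is $\frac{3\pi}2\langle\bar h,(G-I)(p-\kappa\mathbb Ep)\rangle v$, which has norm at most $C\rho s$. Its component along each $m_k$ is at most $C\rho\|\bar h\|\le C\mu(\|u\|+\|w\|/\sqrt d)$ in absolute value.

**Finite samples.** Condition on the past and fix a unit vector $\theta$. The variables $\hat a_i-a_i$ and $\theta^\top(\hat b_i-b_i)$ are independent and centered. Their sub-Gaussian norms are at most $C\|w\|/\sqrt n$ and $C/\sqrt n$, respectively. Since $\|G\|\le2$,
$$\frac1T\sum_ia_i^2\le\frac{2\|w\|^2}K,\qquad\frac1T\sum_i(\theta^\top b_i)^2\le\frac2K.$$
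By Bernstein's inequality, $T^{-1}\sum_i\hat a_i^2\le C\|w\|^2(1/K+1/n)$ with probability $1-e^{-T}$. Note that $T\ge\iota/c_0^2$ by (2). Now write
$$\frac KT\sum_i\theta^\top(\hat a_i\hat b_i-a_ib_i)=\frac KT\sum_i\hat a_i\,\theta^\top(\hat b_i-b_i)+\frac KT\sum_i(\hat a_i-a_i)\,\theta^\top b_i.$$
Both sums are sub-Gaussian, the first conditionally on the $\hat a_i$, with variance proxy $C\|w\|^2\frac K{Tn}(1+\frac Kn)$. So they are at most $C\epsilon\|w\|/\sqrt d$ in absolute value, except with probability $\delta/(3dmL)$. Take a union bound over $j$, $t$, and the rows $\theta$ of $M$ and $M_\perp$. ∎

### A.3 Analysis of the population gradient

Define $\beta=2\pi\langle h,p\rangle$ and
$$\gamma_k=\big\langle\mathbb E[\operatorname{sign}X_{-k}\mid z],\ \mathbb E[\operatorname{sign}(X_{-k}+u_k\zeta)\mid z]\big\rangle.$$
These quantities depend only on $(|u_1|,\dots,|u_r|,s)$. In this subsection we may therefore take all $u_k\ge0$.

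**Lemma A.4 (Global contraction).** Formula (3) holds with $\beta,\gamma_k\in[0,1]$. Moreover,
$$\|M_\perp\Psi(w)\|\le\tfrac34s,\qquad\|M\Psi(w)\|\ge\tfrac32\|u\|.$$

*Proof.* Averaging over $z_k$ with the other signs fixed gives
$$\mathbb E_{z_k}[z_kh]=\tfrac12\mathbb E\big[\sigma(X_{-k}+u_k|\xi_k|)-\sigma(X_{-k}-u_k|\xi_k|)\mid z\big]=\sqrt{2/\pi}\,u_k\,\mathbb P(X_{-k}+u_k\zeta>0\mid z).$$
For the second equality, write the difference as $u_k\int_{-|\xi_k|}^{|\xi_k|}\mathbf 1\{X_{-k}+u_kt>0\}\,dt$. Insert this and (5) into $\nabla F=\langle h,\nabla_wh\rangle$. Both $X_{-k}$ and $X_{-k}+u_k\zeta$ are symmetric, so the inner product of their conditional probabilities of being positive is $(1+\gamma_k)/4$. This proves (3).

For $\omega>0$, Lemma A.1 gives
$$\mathbb E[e^{i\omega X}\mid z]=e^{-s^2\omega^2/2}\prod_k\big(A(\omega u_k)+iz_kB(\omega u_k)\big)=\sum_Ji^{|J|}c_J(\omega)z_J,$$
where every $c_J(\omega)\ge0$. We also have
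$$p=\frac1\pi\int_0^\infty\mathbb E[\cos\omega X\mid z]\,d\omega,\qquad h=\frac12\mathbb E[X\mid z]+\frac1\pi\int_0^\infty\frac{1-\mathbb E[\cos\omega X\mid z]}{\omega^2}\,d\omega.$$
Thus $\langle p,z_J\rangle=0$ for odd $|J|$, and $\langle p,z_J\rangle\langle h,z_J\rangle\le0$ for even $|J|>0$. Parseval's identity yields
$$0\le\langle h,p\rangle\le\mathbb Eh\cdot\mathbb Ep=\frac{\|w\|}{\sqrt{2\pi}}\cdot\frac1{\sqrt{2\pi}\|w\|}.$$
So $\beta\in[0,1]$, which gives the bound on $M_\perp\Psi$.

Next, use $\operatorname{sign}t=\frac2\pi\int_0^\infty\sin(\omega t)\,d\omega/\omega$ and Parseval's identity to obtain
$$\gamma_k=\sum_{J\subseteq[r]\setminus\{k\},\ |J|\text{ odd}}I_J(0)\,I_J(u_k),\tag{6}$$
where
$$I_J(a)=\frac2\pi\int_0^\infty\psi(a\omega)\,e^{-s^2\omega^2/2}\prod_{j\in J}B(\omega u_j)\prod_{j\notin J\cup\{k\}}A(\omega u_j)\,\frac{d\omega}\omega.$$
Hence $\gamma_k\ge0$. The bound $\gamma_k\le1$ is immediate from the definition.

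Finally, $\langle h,z_k\rangle=u_k/\sqrt{2\pi}$, and $F$ is homogeneous of degree two. By Bessel's inequality,
$$w^\top\Psi(w)=\tfrac{3\pi}2\|h\|^2\ge\tfrac34(\|w\|^2+\|u\|^2).$$
Subtracting $v^\top\Psi(w)=\frac34\beta s^2\le\frac34s^2$ gives $u^\top M\Psi(w)\ge\frac32\|u\|^2$. ∎

For $u$ with no zero coordinate, let $\Delta(u)=\log(\max_k|u_k|/\min_k|u_k|)$. Call $w$ *$\tau$-regular* if $u$ has no zero coordinate and either $\|u\|_\infty\le\tau\|w\|$ or $\Delta(u)\le\tau$.

**Lemma A.5 (Balancing).** There are absolute constants $\tau,c\in(0,1)$ such that, if $w$ is $\tau$-regular and $|u_k|\ge|u_j|$, then
$$\gamma_j-\gamma_k\ge c\,\frac{u_k^2-u_j^2}{\|w\|^2}.$$

*Proof.* We may assume $r\ge2$, $k=1$ and $j=2$. Define the scale-invariant quantity
$$H(u,s)=\|w\|^2\Big(\frac\partial{\partial(u_2^2)}-\frac\partial{\partial(u_1^2)}\Big)\gamma_1.$$
Swapping $u_1$ and $u_2$ turns $\gamma_1$ into $\gamma_2$. The segment from $(u_1^2,u_2^2)$ to $(u_2^2,u_1^2)$ preserves $\|w\|$ and regularity. It therefore suffices to show that $H\ge c$ at regular points.

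**Case 1: all coordinates are small.** Consider any sequence with $\|w\|=1$ and $\|u\|_\infty\to0$, along which $r$ may vary. We claim that $\liminf H\ge4/(3\pi^2)$. Passing to a subsequence, assume that $\frac2\pi\|u\|^2\to\varrho\in[0,2/\pi]$.

Write $\mathsf A_j=A(\omega u_j)A(\omega'u_j)$ and $\mathsf B_j=B(\omega u_j)B(\omega'u_j)$. Splitting (6) according to whether $2\in J$ gives
$$\gamma_1=\frac4{\pi^2}\iint_{(0,\infty)^2}\psi(\omega'u_1)\big[\mathsf A_2P_{\rm od}+\mathsf B_2P_{\rm ev}\big]\frac{d\omega\,d\omega'}{\omega\omega'},$$
where the nonnegative functions $P_{\rm ev}$ and $P_{\rm od}$ are defined by
$$P_{\rm ev}\pm P_{\rm od}=e^{-s^2(\omega^2+\omega'^2)/2}\prod_{j\ge3}(\mathsf A_j\pm\mathsf B_j).$$
For fixed $\omega,\omega'$,
$$\log(\mathsf A_j\pm\mathsf B_j)=u_j^2\big(-\tfrac12(\omega^2+\omega'^2)\pm\tfrac2\pi\omega\omega'\big)+O(u_j^4).$$
With $\mathsf E=e^{-(\omega^2+\omega'^2)/2}$, it follows that $P_{\rm ev}\to\mathsf E\cosh(\varrho\omega\omega')$ and $P_{\rm od}\to\mathsf E\sinh(\varrho\omega\omega')$.

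We need a dominating function. Eventually all $u_j^2\le1/13$. Bernoulli's inequality then gives $1+c_1\omega^2u_j^2\ge(1+c_1\omega^2/13)^{13u_j^2}$. Also $e^{s^2\omega^2}\ge(1+c_1\omega^2/13)^{13s^2}$. By Cauchy–Schwarz and Lemma A.1,
$$\mathsf A_j+\mathsf B_j\le(1+c_1\omega^2u_j^2)^{-1/2}(1+c_1\omega'^2u_j^2)^{-1/2}.$$
Removing any three coordinates leaves squared norm at least $10/13$. So the product $P_{\rm ev}+P_{\rm od}$, even with one factor $j\ge3$ omitted, is at most
$$U=C(1+\omega^2)^{-5}(1+\omega'^2)^{-5}.$$
Every term of $P_{\rm od}$ contains some factor $\mathsf B_j\le\omega\omega'u_j^2$. Therefore $P_{\rm ev}\le U$ and $P_{\rm od}/(\omega\omega')\le U$.

The functions $P_{\rm ev}$ and $P_{\rm od}$ do not involve $u_1$ or $u_2$. The remaining factors $\psi(\omega'u_1)$, $\mathsf A_2$ and $\mathsf B_2/(\omega\omega')$ lie in $[0,1]$ and tend to $1$, $1$ and $0$. Their derivatives in $u_1^2$, $u_2^2$ and $u_2^2$, respectively, are bounded in absolute value by $1+\omega^2+\omega'^2$. These derivatives tend to $-\omega'^2/3$, $-(\omega^2+\omega'^2)/2$ and $2/\pi$. Dominated convergence gives
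$$H\to\frac4{\pi^2}\iint\mathsf E\Big[\frac2\pi\cosh(\varrho\omega\omega')-\Big(\frac{\omega}{2\omega'}+\frac{\omega'}{6\omega}\Big)\sinh(\varrho\omega\omega')\Big].$$
Integration by parts in $\omega$ shows that $\iint\mathsf E\,\frac\omega{\omega'}\sinh(\varrho\omega\omega')=\varrho\iint\mathsf E\cosh(\varrho\omega\omega')$, and likewise with $\omega$ and $\omega'$ exchanged. The limit thus equals
$$\frac4{\pi^2}\Big(\frac2\pi-\frac{2\varrho}3\Big)\iint\mathsf E\cosh(\varrho\omega\omega')\ \ge\ \frac4{\pi^2}\cdot\frac2{3\pi}\cdot\frac\pi2=\frac4{3\pi^2}.$$
This proves the claim. Hence there is an absolute $\tau_0\in(0,1)$ such that $H\ge1/\pi^2$ whenever $\|u\|_\infty\le\tau_0\|w\|$, for every $r$.

**Case 2: the coordinates are nearly equal.** It remains to treat $\Delta(u)\le\tau\le1$ with $\|u\|_\infty>\tau_0\|w\|$. This forces $r\le e^2/\tau_0^2$. After rescaling so that $\|u\|_\infty=1$, it also forces $s\le1/\tau_0$.

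Every $I_J$ in (6) contains a factor $B$. By Lemma A.1, its integrand and the first $u$-derivatives of its integrand are $O(\min(1,\omega^{-2}))$, locally uniformly in $u$ and uniformly in $s$. So $H$ extends continuously to $(0,\infty)^r\times[0,\infty)$.

Formula (6) shows that $\partial_{u_1}\gamma_1<0$, including at $s=0$, and that $\gamma_1$ is nonincreasing in $s$. Since $\gamma_1(tu,s)=\gamma_1(u,s/t)$, the second fact gives $\sum_ju_j\partial_{u_j}\gamma_1\ge0$. At $u=\mathbf 1$, symmetry turns this into
$$\partial_{u_1}\gamma_1+(r-1)\,\partial_{u_2}\gamma_1\ge0.$$
Thus $\partial_{u_2}\gamma_1>0>\partial_{u_1}\gamma_1$, and $H(\mathbf 1,s)>0$ for all $s\ge0$. Only finitely many $r$ and a compact range of $s$ occur. Continuity therefore gives absolute constants $\tau\le\tau_0$ and $c>0$ as required. ∎

From now on, "regular" refers to this $\tau$.

**Corollary A.6.** Let $w$ be regular and let $u'=M\Psi(w)$. Then $u_k'/u_k\in[3/4,9/4]$ for all $k$, and
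$$\frac{\|u'\|_\infty}{\|u'\|}\le\frac{\|u\|_\infty}{\|u\|},\qquad\Delta(u')\le\Delta(u)-\frac cr\,\frac{\|u\|^2}{\|w\|^2}\min(\Delta(u),1).$$

*Proof.* The range of the multipliers follows from (3). Each $h_w(z)$ is nonnegative and convex in $w$, so $F$ is convex. It is also symmetric in the coordinates of $u$. Monotonicity of $\nabla F$, applied to $w$ and to $w$ with $u_j,u_k$ swapped, gives $(u_j-u_k)(u_j'-u_k')\ge0$. So the order of the coordinates is preserved.

By Lemma A.5, the largest coordinate has the smallest multiplier. This gives the first inequality. The same lemma shows that $\Delta$ decreases by at least $c(\max_ku_k^2-\min_ku_k^2)/\|w\|^2$. Finally, $\max_ku_k^2-\min_ku_k^2\ge(1-e^{-2\Delta})\|u\|^2/r$. ∎

### A.4 Full results

**Proof of Proposition 3.1.** Work on the event of Lemma A.3. Together with Lemma A.4, it gives
$$\|M_\perp\tilde w\|\le0.8s+C\epsilon\|w\|.\tag{7}$$
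Projection only shrinks a vector, and $\|w\|\le1$. Iterating (7) proves part 1.

**The good set.** Let $\mathcal G$ consist of the unit vectors with $\|u\|\ge1/(2\sqrt d)$ that satisfy at least one of
$$\text{(a)}\ \ \Delta(u)\le\tau/2,\qquad\qquad\text{(b)}\ \ \Delta(u)\le2\log r\ \text{ and }\ \|u\|_\infty\le\tau\|u\|/2.$$
Write $w=y/\|y\|$ with $y$ standard Gaussian. The norm condition holds if $\|y\|\le2\sqrt d$ and $\|My\|\ge1$. This event has probability at least $0.06$, and its probability tends to $1$ as $r\to\infty$.

The direction of $u$ is uniform and independent of $\|u\|$. For each fixed $r$, (a) has positive probability. As $r\to\infty$, with probability tending to $1$, all coordinates of $My$ have magnitude in $[r^{-3/2},2\sqrt{\log r}]$ and $\|My\|\ge\sqrt r/2$. For large $r$ this implies (b). The claims about $\mathcal G$ follow.

Now fix a neuron with $w^0\in\mathcal G$, and write $u^t,s_t$ for its components.

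**Alignment.** We show by induction that $R_t:=s_t/\|u^t\|\le2\sqrt d$. This bound implies $\|w^t\|\le3\sqrt d\|u^t\|$, so Lemma A.3 gives
$$\|M\tilde w-M\Psi(w^t)\|_\infty\le C\mu\|u^t\|.\tag{8}$$
By Lemma A.4 and (2), $\|M\tilde w\|\ge1.4\|u^t\|$. Combining this with (7) gives $R_{t+1}\le0.6R_t+C\epsilon$, which closes the induction. It also shows that $R_t\le1/2$ for $t\ge t_1:=\lceil C\log d\rceil$.

At each step, either the projection is inactive and $\|u^t\|$ grows, or $\|w^{t+1}\|=1$. So $\|u^t\|\ge1/(3\sqrt d)$ for all $t$. For $t\ge t_1$ we have $\|\tilde w\|\ge1.4\|u^t\|\ge1.2\|w^t\|$. Hence $\|w^t\|=1$ for all $t\ge L_0$.

**Balancing.** Put $\Delta_t=\Delta(u^t)$ and $\nu_t=C\mu\sqrt r\,e^{\Delta_t}$. Suppose that $w^t$ is regular and $\nu_t\le1$. Every coordinate of $M\Psi(w^t)$ has magnitude at least $\frac34e^{-\Delta_t}\|u^t\|/\sqrt r$. By (8) and Corollary A.6, the step preserves all signs of $u^t$, increases $\log(\|u^t\|_\infty/\|u^t\|)$ by at most $\nu_t$, and satisfies
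$$\Delta_{t+1}\le\Delta_t-\frac cr\,\frac{\|u^t\|^2}{\|w^t\|^2}\min(\Delta_t,1)+\nu_t.\tag{9}$$
As long as $\Delta_t\le2\log r+1$, condition (2) gives $\nu_t\le Cc_0/L_0\le\tau/(2L_0)$. By induction, up to time $L_0$ both $\Delta_t$ and $\log(\|u^t\|_\infty/\|u^t\|)$ exceed their initial values by at most $\tau/2$. In either case (a) or (b), the neuron therefore stays regular up to time $L_0$, with $\Delta_t\le2\log r+1$.

For $t\ge t_1$ we have $\|u^t\|^2/\|w^t\|^2\ge0.8$. Set $\Delta_*=\tau/(10r)$. Since $L_0\ge r$, we have $\nu_t\le Cc_0/r$. When $\Delta_t\le1$, (2) gives the stronger bound $\nu_t\le Cc_0/r^2$. For small $c_0$, (9) now has two consequences:

- If $\Delta_t\ge\Delta_*/2$, then $\nu_t$ is at most half of the subtracted term.
- If $\Delta_t<\Delta_*/2$, then $\Delta_{t+1}\le\Delta_*$.

So $\Delta_t$ enters $[0,\Delta_*]$ by time $t_1+Cr\log2r\le L_0$. It then stays there, because $\Delta_t\le\Delta_*$ itself ensures regularity. For $t\ge L_0$, (9) gives $\Delta_{t+1}\le(1-c/r)\Delta_t+C\mu\sqrt r$. Therefore
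$$\Delta_L\le\min\big\{\Delta_*,\ Cr^{3/2}\mu+e^{-c(L-L_0)/r}\big\}.$$

**Distance to the centroid.** The signs of $u^L$ are $z=\operatorname{sign}(u^0)$. Each $\sqrt r\,|u_k^L|/\|u^L\|$ lies in $[e^{-\Delta_L},e^{\Delta_L}]$, and $1-s_L\le\|u^L\|\le1$. Hence
$$\|w^L-w_z^*\|\le e^{\Delta_L}-1+2s_L.$$
Part 1 and (2) give $s_L\le C\epsilon+0.8^L\le1/(20r)$. Both bounds in part 2 follow. ∎

**Proof of Theorem 3.2.** Part 1 of the proposition bounds the numerator by $\sqrt m\,(C\epsilon+0.8^L)$.

By a Chernoff bound, with probability $1-\delta/2$ the number $m'$ of neurons starting in $\mathcal G$ is at least $p_0m/2$. Given which neurons these are, their initial sign vectors form a matrix $Z\in\{-1,1\}^{m'\times r}$ with independent uniform entries. By [17, Theorem 4.6.1], with probability $1-\delta/2$,
$$\sigma_r(Z)\ge\sqrt{m'}-C\big(\sqrt r+\sqrt{\log(1/\delta)}\big)\ge\tfrac12\sqrt{m'}.$$
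By part 2, the corresponding rows of $W^LM^\top$ differ from $Z/\sqrt r$ by at most $\sqrt{m'}/(4r)$ in operator norm. Adding rows cannot decrease $\sigma_r$. So the denominator is at least $\frac14\sqrt{m'/r}$. ∎

## B Proof of Downstream Guarantees

We prove Theorem 3.3, working on the event of Proposition 3.1.

**Step 1: Every cell has a neuron.** A neuron starts in $\mathcal G$ with prescribed signs with probability at least $p_0/K$. Thus, with probability at least $1-Ke^{-p_0m/K}\ge1-\delta$, each $\bar z\in\mathcal H^r$ has a neuron $j(\bar z)$ whose final weight is within $1/(4r)$ of $w^*_{\bar z}$.

**Step 2: Spurious coordinates are negligible.** Hoeffding's inequality gives
$$\mathbb P_{z'}\Big(|w^\top M_\perp^\top z'|>\frac1{4\sqrt r}\Big)\le2\exp\Big(-\frac1{32r\|M_\perp w\|^2}\Big).$$
Apply part 1 of Proposition 3.1 and the hypothesis on $\epsilon+0.8^L$. With probability $1-\delta$, this event occurs for none of the $K$ selected neurons and $N$ training inputs.

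**Step 3: The training loss is zero.** Consider a training input with latent vector $z$. The pre-activation of neuron $j(\bar z)$ differs from $(\bar z^\top z-r+1)/\sqrt r$ by at most
$$\frac{\sqrt r}{4r}+\frac1{4\sqrt r}=\frac1{2\sqrt r}.$$
It is therefore at least $1/(2\sqrt r)$ if $\bar z=z$, and negative otherwise. The head with $a_{j(\bar z)}=2\sqrt r\,g(\bar z)$ and all other entries zero has zero hinge loss. Hence so does $\hat a$, for every $g$.

**Step 4: Generalization.** We use the following theorem [18]. For a class of sets of VC dimension $V$, with probability $1-\delta'$, every set containing none of $N$ independent samples has measure at most $C(V\log(2N)+\log(1/\delta'))/N$.

The sets $\{(x,y):y\,a^\top\Phi(x)<1\}$ form a class with $V\le m+1$. Take $\delta'=2^{-K}\delta$ and a union bound over $g$. The clipped predictor has loss at most $2$ on the set indexed by $\hat a$, and zero outside it. Since $m\ge K+\log(1/\delta)$, the theorem follows. ∎

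## C Negative Results

Both proofs follow standard moment methods [19, 20]. Let $M,M'$ be independent and Haar distributed, and put $R=MM'^\top$. The functions $\chi_J(\xi)=\prod_{k\in J}\operatorname{sign}\xi_k$, for $J\ne\emptyset$, are orthonormal and centered in $L^2(\mathcal N(0,I_r))$. Define an operator $\Gamma$ on this space by $\langle f,\Gamma f'\rangle=\mathbb E_x[f(Mx)f'(M'x)]$. On the $j$-th Hermite space, $\Gamma$ acts as $R^{\otimes j}$ restricted to symmetric tensors [21, Chapter 4]. Let $\Gamma_{\ge2}$ be its part on degrees at least two, and set
$$q_1=\sum_{J,J'\ne\emptyset}\langle\chi_J,\Gamma\chi_{J'}\rangle^2,\qquad q_2=\sum_{J\ne\emptyset}|\langle\chi_J,\Gamma_{\ge2}\chi_J\rangle|.$$
We use the fact that a $1$-Lipschitz function of $M$, in Frobenius norm, deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2}$ [17, Section 5.2].

**Lemma C.1.** For $q\in\{q_1,q_2\}$ and $1\le k\le D$, we have $\mathbb Eq^k\le(C\Lambda/d)^k$.

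*Proof.* Since $\Gamma$ is a contraction, $q\le K$. Bounding by Hilbert–Schmidt and nuclear norms gives
$$q_1\le\sum_{j\ge1}\|R\|_F^{2j},\qquad q_2\le\sum_{j\ge2}(\sqrt r\,\|R\|_F)^j.$$
So $q\le2r\|R\|_F^2$ whenever $r\|R\|_F^2\le1/4$. Because $\mathbb E\|R\|_F^2=r^2/d$, concentration gives $\mathbb E\|R\|_F^{2k}\le(C(r^2+k)/d)^k$ and $\mathbb P(r\|R\|_F^2>1/4)\le2e^{-cd/r}$. The exceptional event contributes at most $2K^ke^{-cd/r}\le2d^{-k}$, by the assumption on $\Lambda$. ∎

**Proof of Theorem 3.6.** Define a reference law by replacing the labels of all nonconstant tasks with independent uniform signs. Answer each query $\varphi$ by its mean $p_0$ under this law. Let $p_M$ be the true mean, and set
$$\varphi^-(i,x)=\tfrac12\big(\varphi(i,x,1)-\varphi(i,x,-1)\big),\qquad f_M(i,x)=g_i(\operatorname{sign}(Mx)).$$
Set both functions to zero on constant tasks. In $L^2$ of $(i,x)$ we then have
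$$p_M-p_0=\langle\varphi^-,f_M\rangle,\qquad\|\varphi^-\|^2\le p_0(1-p_0).$$

Split $f_M=f_M^{1}+f_M^{\ge2}$ by Hermite degree. Only tasks with $|J|=1$ contribute to $f_M^1$, and each such $J$ has frequency at most $2/K$. So $\langle\varphi^-,f_M^1\rangle$ is a linear function of $M$ with Lipschitz constant at most $\sqrt{2/K}\,\|\varphi^-\|$. Its $L^D$ norm is at most $C\|\varphi^-\|\sqrt{D/(Kd)}$.

For the remainder, $|\langle f_M^{\ge2},f_{M'}^{\ge2}\rangle|\le2q_2/K$. Cauchy–Schwarz in the $D$-th tensor power and Lemma C.1 give
$$\mathbb E_M\langle\varphi^-,f_M^{\ge2}\rangle^D\le\|\varphi^-\|^D\big(\mathbb E\langle f_M^{\ge2},f_{M'}^{\ge2}\rangle^D\big)^{1/2}\le\|\varphi^-\|^D\Big(\frac{C\Lambda}{Kd}\Big)^{D/2}.$$
By Markov's inequality, except with probability $e^{-D}$, the gap $t=|p_M-p_0|$ satisfies
$$2St^2\le p_0(1-p_0)\le p_M(1-p_M)+t.$$
This implies $t\le\max\{1/S,\sqrt{p_M(1-p_M)/S}\}$, so the answer is valid. Given the algorithm's random bits, the sequence of queries under our rule does not depend on $M$. A union bound over these queries completes the proof. ∎

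**Proof of Theorem 3.7.** Condition on which tasks are constant and on their signs. This information has the same law under $P$ and $Q$. Under $Q$, the labels of the other $T'\le T$ tasks are independent uniform signs, and the likelihood ratio is
$$\mathsf L=\mathbb E_M\prod_{i=1}^{T'}\mathbb E_{g_i}\prod_{l=1}^n\big(1+y_{il}\,g_i(\operatorname{sign}(Mx_{il}))\big).$$
The squared $L^2(Q)$ norm of its part of degree $k$ in the labels is the coefficient of $t^k$ in
$$\mathbb E_{M,M'}\Big(\mathbb E_{J,J',\pm}\big(1\pm t\langle\chi_J,\Gamma\chi_{J'}\rangle\big)^n\Big)^{T'}.$$
Odd powers vanish. Put $Y=n^2q_1t^2$ and $\theta=T/(K-1)^2\le4T/K^2$. The inner expectation is bounded coefficientwise by $1+(K-1)^{-2}Y/(1-Y)$. Its $T'$-th power is therefore bounded coefficientwise by
$$\frac1{1-\theta Y/(1-Y)}=1+\sum_{j\ge1}\theta(1+\theta)^{j-1}Y^j.$$
Let $\mathsf L^{\le D}$ be the part of $\mathsf L$ of degree at most $D$. Lemma C.1 gives
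$$\|\mathsf L^{\le D}-1\|^2\le\sum_{j=1}^{D/2}\big((1+\theta)n^2\big)^j\,\mathbb Eq_1^j\le\sum_{j\ge1}\alpha^j\le2\alpha.$$
Cauchy–Schwarz proves the claim conditionally. Averaging over the conditioning, with Jensen's inequality and the law of total variance, proves the theorem. ∎
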